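# Localised pruning without exhaustive search: an exact near-quadratic algorithm and lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale change point procedures return conflicting candidate estimators, and a second stage has to choose between them. The localised pruning of Cho and Kirch does so by applying the Schwarz criterion to the subsets of $N$ competing candidates, and its implementation caps $N$ at 24. We show that the subsets retained by this search are exactly those that pierce an explicit family of intervals. The same estimator can then be computed from the partial sums in $O(N^2\log N)$ arithmetic operations.

Two lower bounds limit further progress. A deterministic algorithm that only asks whether one more candidate lowers the criterion needs exactly $\binom{N+2}{3}$ questions, in the worst case, to identify the retained subsets. For unrestricted algorithms, the exponent 2 can be lowered only if it can be lowered for the 3SUM problem.

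For $n$ observations with Gaussian errors and moving sum candidates, we exhibit a signal with a single change on which the uncapped search retains at least $n^7$ subsets with probability tending to one, in every processing order. With the new algorithm, the whole procedure needs no cap and takes $O(n\log n)$ operations in the worst case, provided that narrow candidates are processed first and the smallest bandwidth is at least $\log n\log\log n$.

## 1 Introduction

The detection of changes in a time series has been studied since Page (1954), and the length of modern data sets has made running time a concern alongside accuracy; Cho and Kirch (2024) give a survey. One group of segmentation methods minimises an additive criterion by dynamic programming (Jackson et al., 2005; Killick et al., 2012). Another scans the data with local statistics, such as cumulative sums (CUSUM; Fryzlewicz, 2014) or moving sums (MOSUM; Eichinger and Kirch, 2018). Scanning at several scales is fast, but it finds the same change several times.

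Cho and Kirch (2022), henceforth CK, resolve such conflicts by *localised pruning*. An outer algorithm picks a group of $N$ competing candidates. An inner algorithm lists the subsets of this group to which nothing can profitably be added, and selects a small one. With MOSUM candidates, CK prove consistency under heavy tails and dependence, and minimax rate optimality under sub-Gaussian errors (for detection, when the spacings are sublinear).

The inner algorithm searches through up to $2^N$ subsets. The complexity $O(n\log n)$ reported by CK is derived in their Appendix F under the cap $N\le24$, which the software enforces by reordering and, failing that, by thinning the candidates (Meier et al., 2021). Their consistency theory does not cover thinning. In this paper, we ask what it costs to compute the estimator that the theory does cover.

### 1.1 Main contributions

(a) **Structure.** The retained subsets are the piercing sets of a family of intervals (Theorem 3.1).

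(b) **Exact algorithm.** Given the partial sums, the output of the inner algorithm can be computed in $O(N^2\log N)$ operations (Theorem 3.4). The estimator is unchanged, so its statistical guarantees carry over.

(c) **Lower bounds.** We find the exact number of criterion comparisons, of the kind used by CK, that are needed to identify the retained subsets (Theorem 3.5). We also reduce 3SUM to pruning without increasing the problem size (Theorem 3.6).

(d) **Localisation alone does not give near-linear time.** Under Gaussian errors, one change point can force the uncapped search through $n^7$ subsets, whatever the processing order. Under the recommended order, another signal forces $\exp(n^{1-o(1)})$ subsets. Both statements hold with probability tending to one (Theorem 4.1).

(e) **Near-linear time without a cap.** If the smallest bandwidth is at least $\log n\log\log n$, the new algorithm gives a total cost of $O(n\log n)$. This holds in the worst case when narrow candidates go first. For any order it holds in probability, under Gaussian errors and on the event that the segmentation is accurate (Theorem 4.2).

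Section 2 states the problem and discusses earlier work. Section 3 treats the inner algorithm and Section 4 the complete procedure. Section 5 concludes, and Section 6 contains the proofs.

#### Notations

We write $[N]=\{1,\dots,N\}$, and $\bar X_{a:b}$ for the mean of $X_a,\dots,X_b$. Arithmetic operations, square roots, comparisons and memory accesses each count as one operation. Results of CK are numbered as in the July 2020 arXiv version.

## 2 Localised pruning as a computational problem

### 2.1 Pruning problem

Let $X_t=f_t+\varepsilon_t$, $1\le t\le n$, where $f$ is piecewise constant with change points $\theta_1<\dots<\theta_q$. With $\theta_0=0$ and $\theta_{q+1}=n$, put
$$d_j=f_{\theta_j+1}-f_{\theta_j},\qquad \delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j),\qquad D_n=\min_j d_j^2\delta_j .$$

The inner algorithm, PrunAlg, receives a window $(k_0,k_{N+1}]$ and candidates $k_1<\dots<k_N$ strictly inside it. We identify candidates with their indices. For $\mathcal A\subset[N]$, let $\mathrm{RSS}(\mathcal A)$ be the residual sum of squares of the whole series when the window is split at $\mathcal A$ and the fit outside the window is frozen. Up to a constant, the Schwarz criterion with penalty $\xi_n>0$ is
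$$\mathrm{SC}(\mathcal A)=\frac n2\log \mathrm{RSS}(\mathcal A)+|\mathcal A|\,\xi_n .$$
We assume throughout that $R=\mathrm{RSS}([N])>0$, so that the criterion is finite. The rules of CK are as follows.

**(C1)** The family $\mathcal F$ consists of all $\mathcal A\subset[N]$ such that $\mathrm{SC}(\mathcal B\cup\{b\})\ge \mathrm{SC}(\mathcal B)$ whenever $\mathcal A\subset\mathcal B\subset[N]$ and $b\in[N]\setminus\mathcal B$. Let $m^*=\min_{\mathcal A\in\mathcal F}|\mathcal A|$.

**(C2)** A set is *admissible* if it arises from some $\mathcal A'\in\mathcal F$ with $|\mathcal A'|\le m^*+2$ by deleting its first element, its last element, both or neither. The output $\widehat{\mathcal A}$ minimises SC over the admissible sets. Ties go to the smallest cardinality and are otherwise arbitrary.

Their variant **(C2′)** minimises SC over the members of $\mathcal F$ of size $m^*$. Their top-down search visits every member of $\mathcal F$, so $|\mathcal F|$ is a lower bound on its cost.

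Let $S_i=\sum_{t\le k_i}X_t$ and, for $0\le i<j\le N+1$,
$$c(i,j)=\sum_{l=i+1}^{j}\frac{(S_l-S_{l-1})^2}{k_l-k_{l-1}}-\frac{(S_j-S_i)^2}{k_j-k_i}.$$
Then
$$\mathrm{RSS}(\mathcal A)=R+\sum c(i,j),\tag{1}$$
where the sum is over consecutive elements $i<j$ of $\mathcal A\cup\{0,N+1\}$. For $s<b<e$, the CUSUM statistic satisfies
$$\mathcal X_{s,b,e}^2:=\frac{\big(\bar X_{(k_b+1):k_e}-\bar X_{(k_s+1):k_b}\big)^2}{(k_b-k_s)^{-1}+(k_e-k_b)^{-1}}=c(s,e)-c(s,b)-c(b,e).\tag{2}$$
As $c(i,i+1)=0$, it follows that $c(i,j)$ is non-negative and does not decrease when $[i,j]$ is enlarged.

Set $\tau=\exp(2\xi_n/n)-1$, so that SC is an increasing function of $(1+\tau)^{|\mathcal A|}\mathrm{RSS}(\mathcal A)$. An *instance* of the pruning problem consists of the points $(k_i,S_i)$, $0\le i\le N+1$, and the positive numbers $R$ and $\tau$. After $O(N)$ preparatory operations, each $c(i,j)$ costs $O(1)$.

### 2.2 Two-stage procedure and main assumptions

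Starting from $G_1=G_0$, the bandwidths are the numbers $G_m=G_{m-1}+G_{m-2}$ below $n/\log n$. As in the simulations of CK, we use all pairs $\mathbf G=(G_\ell,G_r)$ of bandwidths within a factor 4 of each other. Write $g_{\mathbf G}=\min(G_\ell,G_r)$ and, for $G_\ell\le k\le n-G_r$,
$$\Delta_{\mathbf G}(k)=\bar X_{(k+1):(k+G_r)}-\bar X_{(k-G_\ell+1):k},\qquad T_{\mathbf G}(k)=\frac{\Delta_{\mathbf G}(k)}{\sqrt{G_\ell^{-1}+G_r^{-1}}}.$$

Fix $\eta\in(0,1)$. The point $k$ is a *candidate* of $\mathbf G$ if $|T_{\mathbf G}(k)|$ exceeds a threshold $\lambda_{\mathbf G}$ and $k$ is the leftmost maximiser of $|T_{\mathbf G}|$ on $(k-\eta G_\ell,k+\eta G_r]$. Its *detection interval* is $\mathcal I(k)=(k-G_\ell,k+G_r]$. A location found by several pairs is assigned one of them.

Candidates of the same pair are at least $\eta g_{\mathbf G}$ apart, so the total number of candidates is $Q=O(n/G_0)$. They are found in $O(n\log n)$ operations, using partial sums and sliding maxima.

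The outer algorithm, LocAlg, starts with all candidates active and repeats the following steps until none is.

**Step 1.** Choose an active candidate $k_\circ$.

**Step 2.** Let $k_L$ be the nearest point to its left that is $0$, is accepted, or is active with a detection interval disjoint from $\mathcal I(k_\circ)$. Define $k_R$ likewise, with $n$ in place of $0$. Let $\mathcal D$ be the set of active candidates in $(k_L,k_R)$.

**Step 3.** Apply PrunAlg to $\mathcal D$ on $(k_L,k_R]$, with the fit outside split at all active and accepted points. Accept the output.

**Step 4.** Deactivate $k_\circ$ and all members of $\mathcal D$ in the convex hull of the output. If $k_L$ or $k_R$ is accepted or is an end of the series, also deactivate the members between it and the output.

The theory of CK allows any order in Step 1. They recommend the *jump-size order*, which takes the largest $|\Delta_{\mathbf G}(k)|$ first. For this order, we assign to each location the pair that gives it the largest value. The *narrowest-first order* takes the shortest detection interval first.

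Only Theorems 4.1 and 4.2(b) use the following assumption, which is a special case of the setting of CK.

**Assumption 2.1.**

(a) The errors are i.i.d. $N(0,1)$. Uniformly in $\mathbf G$, we have $\lambda_{\mathbf G}^2=2\log x+\log\log x+O(1)$ with $x=n/g_{\mathbf G}$. This is the form of the usual MOSUM critical values at a fixed level.

(b) We have $q\ge1$, $\max_j|d_j|=O(1)$, $\log n=o(\xi_n)$, $\xi_n=o(D_n)$ and $\log n=o(G_0)$.

(c) For some fixed $c_0>0$, each change has a bandwidth $G$ with $2G\le\delta_j$ and $d_j^2G\ge c_0D_n$.

### 2.3 Comparison with the existing literature

**Table 1.** Selection among $N$ candidates, given the partial sums.

| Method | Output | Worst-case cost |
|---|---|---|
| Segment neighbourhood (Auger and Lawrence, 1989) | global minimiser of SC | $O(N^3)$ |
| Optimal partitioning (Jackson et al., 2005; Killick et al., 2012) | minimiser of an additive criterion | $O(N^2)$ |
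| Top-down search (CK; Meier et al., 2021) | (C1)–(C2) | $2^N$ subsets |
| **Theorem 3.4** | (C1)–(C2) | $O(N^2\log N)$ |

The first two methods compute different estimators. They do not apply directly to (C1), which constrains every superset of $\mathcal A$ through a criterion that is not additive. We know of no earlier polynomial algorithm or complexity lower bound for (C1)–(C2).

Theorem 3.1 brings localised pruning close to several established ideas. Frick et al. (2014) minimise the number of jumps under local constraints and then optimise the fit by dynamic programming; our path computation follows that pattern. Fang et al. (2020) scan triples of time points. Fryzlewicz (2024) and Jang and Walther (2024) report intervals that each contain a change, which is the idea behind Corollary 3.2. Davis and Walther (2026) develop the triple-based approach further.

Our matrix search uses the envelope technique for Monge arrays (Aggarwal et al., 1987; Galil and Giancarlo, 1989). The additional ingredient is that such an array appears once the split point is fixed, even though the variance estimate varies with the triple. Reductions from 3SUM go back to Gajentaan and Overmars (1995). Scans over *pairs* of time points with quasiconvex scores take near-linear time (Bernholt et al., 2009), whereas the proof of Theorem 3.6 shows that the CUSUM scan over triples of candidates is 3SUM-hard.

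## 3 Pruning via interval piercing

### 3.1 Methodology

**Definition 3.1.** A triple $0\le s<b<e\le N+1$ is *significant* if
$$\mathcal X^2_{s,b,e}>\tau\{R+c(s,b)+c(b,e)\}.\tag{3}$$
A pair $i<j$ is *clean* if no significant triple has $i\le s$ and $e\le j$. The *width* $w\le N+1$ of the instance is the largest value of $j-i$ over clean pairs.

**Theorem 3.1.** A set $\mathcal A$ belongs to $\mathcal F$ if and only if it meets $\{s+1,\dots,e-1\}$ for every significant triple $(s,b,e)$. Equivalently, all consecutive elements of $\mathcal A\cup\{0,N+1\}$ form clean pairs.

This has a statistical consequence that needs no condition on the sizes of the changes or on the quality of the candidates.

**Corollary 3.2.** Suppose that $|\sum_{t=a+1}^{a'}\varepsilon_t|\le\omega\sqrt{a'-a}$ for all $0\le a<a'\le n$, and that $2\omega^2\le\tau R$. Then $(k_s,k_e)$ contains a change point for every significant triple, and $m^*\le2q$.

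Checking all triples already gives a cubic algorithm. To do better, fix $b$ and write $s=b-i$, $e=b+j$. Let $\mu_i$ and $\mu'_j$ be the means of the data on $(k_s,k_b]$ and $(k_b,k_e]$, and put
$$u_i=\frac1{k_b-k_s},\quad u_j'=\frac1{k_e-k_b},\quad r_i=R+c(s,b),\quad r_j'=c(b,e).$$
By (2), the triple is significant exactly when one of the two numbers
$$M_b^{\pm}(i,j)=\pm(\mu_j'-\mu_i)-\sqrt{\tau(u_i+u_j')(r_i+r_j')}$$
is positive.

**Proposition 3.3.** Both matrices $M=M_b^\pm$ satisfy
$$M(i',j')-M(i',j)\ge M(i,j')-M(i,j)\qquad\text{for } i<i',\ j<j'.\tag{4}$$

The algorithm first uses (4) to find all clean pairs without evaluating the matrices in full. It then solves a constrained shortest path problem on the graph of clean pairs. Section 6.2 gives both parts in detail.

**Theorem 3.4.** For every instance, $m^*$ and the outputs of (C2) and (C2′) can be computed in $O(Nw\log(2w))$ operations, and hence in $O(N^2\log(2N))$. The width need not be known in advance.

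### 3.2 Lower bounds

In constructing $\mathcal F$, the top-down search uses the data only through *questions* of the form "is $\mathrm{SC}(\mathcal B\cup\{b\})<\mathrm{SC}(\mathcal B)$?". The next theorem shows how far any search of this kind can be shortened.

**Theorem 3.5.** Fix $k_0,\dots,k_{N+1}$, $R$ and $\tau$, and let the $S_i$ be accessible only through questions. Then $\binom{N+2}3$ questions, chosen in advance, determine $\mathcal F$. Merely deciding whether $m^*=0$ requires, in the worst case, $\binom{N+2}3$ questions for a deterministic algorithm, and at least a third of that number for a randomised algorithm with error probability at most $1/3$.

Theorem 3.4 avoids this bound by computing with the partial sums themselves. To limit such algorithms we use 3SUM: given sets $\mathcal U_1,\mathcal U_2,\mathcal U_3$ of integers, decide whether $a_1+a_2+a_3=0$ for some $a_i\in\mathcal U_i$.

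**Theorem 3.6.** Let $\mathcal U_1,\mathcal U_2,\mathcal U_3\subset\{-U,\dots,U\}$ be non-empty, with total size $N$ and $U\ge2$. In $O(N\log N)$ operations one can construct a pruning instance with $N$ candidates, given by rationals of $O(\log U)$ bits, whose output is $\{1,N\}$ if and only if the 3SUM instance has no solution. This holds under both (C2) and (C2′).

**Remark 3.1.**

(a) An $O(N^{a})$ pruning algorithm with $a>1$ therefore gives an $O(N^a)$ algorithm for 3SUM. The reduction is unconditional. It makes the exponent in Theorem 3.4 optimal if 3SUM has no algorithm with exponent below 2, a hypothesis on which we make no claim.

(b) The hard instances have windows of length of order $U^3$. They arise for any penalty $\xi_n=o(n)$ once $n/\xi_n$ exceeds a multiple of $U^6$, with the data outside the window supplying $R$. The theorem thus concerns the dependence on $N$, and gives no superlinear bound in $n$.

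## 4 Cost of the two-stage procedure

### 4.1 Exhaustive search with MOSUM candidates

One might hope that localisation keeps $\mathcal F$ small whenever the statistical problem is well behaved. The following examples show otherwise.

**Theorem 4.1.** Let $G_0=2\lceil\log^2n\rceil$ and $\xi_n=\log^{1.1}n$. There are two sequences of models satisfying Assumption 2.1 for which the following hold with probability tending to one.

(a) The first has a single change point. For every order in Step 1, some call of PrunAlg has $|\mathcal F|\ge n^7$.

(b) In the second, under the jump-size order, the first call has $\log_2|\mathcal F|\ge n/\log^5n-3$.

By (a), no reordering keeps $N$ below a fixed cap. These statements are asymptotic, and are compatible with the report of CK that thinning was rarely needed at the sample sizes they simulated.

### 4.2 Interval piercing with MOSUM candidates

Let $\mathcal E_n$ be the event that LocAlg returns exactly $q$ points $\widehat\theta_1<\dots<\widehat\theta_q$ and that $\max_jd_j^2|\widehat\theta_j-\theta_j|\le D_n/20$. This event is implied, for large $n$, by the conclusion of Corollary 4.4(a) of CK. Our proofs do not use that result.

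**Theorem 4.2.** Let Step 3 be carried out by the algorithm of Theorem 3.4, and put
$$B_n=n\log n+\frac n{G_0}\log^2n\,\log\log n .$$

(a) Under the narrowest-first order, the two-stage procedure takes $O(B_n)$ operations in the worst case over the data, the thresholds and the penalty.

(b) Under Assumption 2.1 and any order given by a sorting of the candidates, its cost multiplied by the indicator of $\mathcal E_n$ is $O_P(B_n)$.

Here $B_n=O(n\log n)$ whenever $G_0\ge\log n\log\log n$, which is slightly more than the condition $\log n=o(G_0)$ that CK already need. Part (a) involves no distributional assumption, so it also covers their heavy-tailed and dependent settings.

## 5 Conclusions and outlook

Localised pruning is a constrained least squares fit over the piercing sets of a family of intervals. This description replaces its exponential search by a near-quadratic computation, and any further gain in the exponent would also be a gain for 3SUM.

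Theorem 3.1 and the path computation use only (1), together with $c\ge0$ and $c(i,i+1)=0$. They therefore give cubic algorithms, once the segment costs are available, for regression and for multivariate means with a pooled variance. We do not know whether the logarithm in Theorem 3.4 is needed, or whether the problem stays hard when the window length is comparable to $N$. We have not assessed running times numerically.

## 6 Main proofs

### 6.1 Proofs of Theorem 3.1, Corollary 3.2 and Proposition 3.3

*Theorem 3.1.* Let $b\notin\mathcal B$, and let $s<b<e$ be its neighbours in $\mathcal B\cup\{0,N+1\}$. By (1) and (2),
$$\mathrm{SC}(\mathcal B\cup\{b\})<\mathrm{SC}(\mathcal B)\iff \mathcal X_{s,b,e}^2>\tau\,\mathrm{RSS}(\mathcal B\cup\{b\}).\tag{5}$$
Moreover, $\mathrm{RSS}(\mathcal B\cup\{b\})\ge R+c(s,b)+c(b,e)$, with equality when $\mathcal B$ is
$$\mathcal B_{s,e}=[N]\setminus\{s+1,\dots,e-1\}.$$

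If $\mathcal A\notin\mathcal F$, the inequalities in (5) hold for some $\mathcal B\supset\mathcal A$ and some $b$. The corresponding triple is significant, and $\mathcal A$ misses $\{s+1,\dots,e-1\}$. Conversely, if $\mathcal A$ misses this set for a significant triple, then $\mathcal A\subset\mathcal B_{s,e}$ and adding $b$ to $\mathcal B_{s,e}$ lowers SC. Hence $\mathcal A\notin\mathcal F$. ∎

*Corollary 3.2.* If the two parts of a triple have lengths $l$ and $l'$, the CUSUM of the errors has modulus at most
$$\omega\,\frac{\sqrt l+\sqrt{l'}}{\sqrt{l+l'}}\le\sqrt2\,\omega.\tag{6}$$
A triple on which $f$ is constant is therefore not significant.

For each change point $\theta$, take the last candidate not above $\theta$ and the first candidate not below it, where these exist. If $\theta$ and $k_b$ both lie in $(k_s,k_e)$, so does one of these two candidates. The resulting set has at most $2q$ elements and belongs to $\mathcal F$ by Theorem 3.1. ∎

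*Proposition 3.3.* The terms $\mu_i$ and $\mu_j'$ cancel from (4). For $\phi(u,r)=\sqrt{ur}$ on $(0,\infty)^2$, the mixed second derivative in directions $(x,y)$ and $(x',y')$ is
$$-\frac{\phi(u,r)}4\Big(\frac xu-\frac yr\Big)\Big(\frac{x'}u-\frac{y'}r\Big).$$
Take $(x,y)=(u_{i'}-u_i,\,r_{i'}-r_i)$ and $(x',y')=(u'_{j'}-u'_j,\,r'_{j'}-r'_j)$. Then $x,x'\le0\le y,y'$, so the derivative is non-positive. Integrate it over the parallelogram spanned by these directions from $(u_i+u_j',\,r_i+r_j')$, which lies in $(0,\infty)^2$, and multiply by $-\sqrt\tau$. This gives (4). ∎

### 6.2 Proof of Theorem 3.4

**Lemma 6.1.** Let $M$ satisfy (4) and have at most $W\ge2$ rows and columns, each entry being available in $O(1)$ operations. In $O(W\log W)$ operations one can list at most $W$ positive entries such that, whenever $M(i,j)>0$, some listed $(i',j')$ has $i'\le i$ and $j'\le j$.

*Proof.* Let $p$ be the number of rows. Call column $j$ a *record* in row $i$ if $M(i,j)>M(i,j')$ for all $j'<j$. By (4), column $j$ is a record precisely in the rows $i\ge\rho_j$, for some $\rho_j\in\{1,\dots,p+1\}$.

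We compute the $\rho_j$ from left to right. We maintain a stack of columns $j_1<\dots<j_z$ with $1=\rho_{j_1}<\dots<\rho_{j_z}\le p$. Among the columns processed so far, $j_y$ attains the maximum in the rows $\rho_{j_y}\le i<\rho_{j_{y+1}}$, and the top column does so in all remaining rows.

Given a new column $j$, pop the top column $j_z$ as long as $M(\rho_{j_z},j)>M(\rho_{j_z},j_z)$. If the stack is empty, then $\rho_j=1$. Otherwise $j$ is a record in all rows that belonged to popped columns, but not in row $\rho_{j_z}$. Bisection against $j_z$, over the rows belonging to $j_z$, then finds $\rho_j$. Push $j$ if $\rho_j\le p$. This preserves the stated property and costs $O(W\log W)$ in total.

Next, go through the rows in increasing order while keeping a heap of column indices. At row $i$, insert the columns with $\rho_j=i$. Then, as long as the largest index $j$ in the heap has $M(i,j)>0$, list $(i,j)$ and delete $j$. Each column is inserted and listed at most once, so this also costs $O(W\log W)$.

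Suppose $M(i,j)>0$, and let $j^*\le j$ be the first positive column of row $i$. It is a record there, so it has been inserted by row $i$. If it was deleted in an earlier row, we are done. Otherwise, every larger index in the heap is a record in row $i$ and so has an entry exceeding $M(i,j^*)>0$. All these indices are deleted, and then $(i,j^*)$ is listed. ∎

*Finding the clean pairs.* For a given $W$, apply Lemma 6.1 to every $M_b^\pm$, restricted to $i,j\le W$. In $O(NW\log W)$ operations this yields a list of significant triples. The interval $[s,e]$ of every significant triple with $e-s\le W$ contains the interval of a listed one.

Let $E(i)$ be the smallest $e$ among listed triples with $s\ge i$, or $\infty$ if there is none. One backward pass computes all $E(i)$. A pair with $j-i\le W$ is clean if and only if $j<E(i)$.

Try $W=2,4,8,\dots$ until no pair with $j-i=W$ is clean. Cleanness passes to subintervals, so this stops at the first $W>w$, and $W\le2w$. All clean pairs are then known, at total cost $O(Nw\log(2w))$.

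*Selecting the output.* Form the directed graph on $\{0,\dots,N+1\}$ whose $O(Nw)$ edges are the clean pairs, each of length one. By Theorem 3.1, the members of $\mathcal F$ are the sets of inner vertices of paths from $0$ to $N+1$. Compute the distances $\ell(j)$ from $0$. Then $m^*=\ell(N+1)-1$.

To allow the deletions in (C2), add *shortcuts* of length two. For $j\in[N]$, add $(0,j)$ if a two-edge path joins $0$ to $j$, and add $(j,N+1)$ if a two-edge path joins $j$ to $N+1$. Distances are unchanged. The non-empty admissible sets are exactly the non-empty sets of inner vertices of paths from $0$ to $N+1$ of length at most $\ell(N+1)+2$. The empty set is admissible exactly when $m^*\le2$.

Such a path reaches each of its vertices $j$ with length between $\ell(j)$ and $\ell(j)+2$. Otherwise, replacing its initial part by a shortest one would give a path shorter than $\ell(N+1)$. We may therefore use as a state the current vertex, the excess length in $\{0,1,2\}$, and the number of shortcuts used.

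One forward pass, of cost $O(Nw)$, minimises the sum of $c(i,j)$ along a path to each state. Each of the nine terminal states fixes the number of inner vertices, so by (1) it is SC that has been minimised within that state. Comparing the minimisers, together with the empty set when admissible, gives the output of (C2). The terminal state with no excess and no shortcuts gives that of (C2′). ∎

### 6.3 Proof of Theorem 3.5

There are $\binom{N+2}3$ triples, and the question $(\mathcal B_{s,e},b)$ decides whether $(s,b,e)$ is significant. Theorem 3.1 gives the upper bound.

For a triple $\iota=(s,b,e)$, let $\psi_\iota$ be the unit vector with zero sum that is a negative constant on $(k_s,k_b]$, a positive constant on $(k_b,k_e]$, and zero elsewhere. Then $\mathcal X_\iota^2=\langle X,\psi_\iota\rangle^2$. Vectors of distinct triples are not proportional, so $|\langle\psi_\iota,\psi_{\iota'}\rangle|<1$ for $\iota\ne\iota'$.

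Let the data in the window be $a\psi_\iota$, with $a^2$ slightly larger than $\tau R$. The triple $\iota$ is significant, because $c(s,b)=c(b,e)=0$. Every other triple has $\mathcal X^2\le\tau R$ and is not significant. Thus $m^*=1$. By (5), a question is answered "no" unless the added candidate and its two neighbours form $\iota$.

For data equal to zero in the window, all answers are "no" and $m^*=0$. On these data a correct deterministic algorithm must therefore ask about every triple. A randomised algorithm must ask about each triple with probability at least $1/3$, since its probability of reporting $m^*=0$ differs by at least $1/3$ between the two data sets. Summing over the triples completes the proof. ∎

### 6.4 Proof of Theorem 3.6

By (2), the squared CUSUM of three points $(t_i,y_i)$ on the graph of the partial sums is
$$\Gamma=\frac{(y_2-y_1)^2}{t_2-t_1}+\frac{(y_3-y_2)^2}{t_3-t_2}-\frac{(y_3-y_1)^2}{t_3-t_1}.$$
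This function is homogeneous of degree one. We claim that at the points
$$\Big(-1+x,\ 1-\frac x2-\frac{x^2}8\Big),\qquad (y,\ y^2),\qquad\Big(1+z,\ 1+\frac z2-\frac{z^2}8\Big)$$
it has the expansion
$$\Gamma=2-\tfrac18(x+4y+z)^2+O(|x|^3+|y|^3+|z|^3).\tag{7}$$

Without the quadratic terms in the heights, the three fractions in $\Gamma$ are exactly
$$1-y+\frac{(y-x/2)^2}{1+y-x},\qquad 1+y+\frac{(y-z/2)^2}{1+z-y},\qquad\frac{(x+z)^2}{4(2+z-x)}.$$
At $x=y=z=0$, the gradient of $\Gamma$ in the heights is $(2,-4,2)$. The quadratic terms in the heights thus add $-x^2/4-4y^2-z^2/4$, up to third order. The second-order terms sum to $-2y^2-y(x+z)-(x+z)^2/8$, which proves (7).

*Construction.* Let $L=C_0U^3$ for a large absolute integer constant $C_0$. For $a_i\in\mathcal U_i$, take the points
$$\Big(-L+4a_1,\ L-2a_1-\frac{2a_1^2}L\Big),\quad\Big(a_2,\ \frac{a_2^2}L\Big),\quad\Big(L+4a_3,\ L+2a_3-\frac{2a_3^2}L\Big).$$
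Sorted by position, these are $(k_i,S_i)$, $i\in[N]$; a translation of either coordinate is immaterial. Add
$$(k_0,S_0)=(k_1-1,\,S_1-L),\qquad(k_{N+1},S_{N+1})=(k_N+1,\,S_N+L).$$
Take $\tau=1/(24L^2)$, or any smaller positive value, and define $R$ by $\tau R=2L-1/L$.

We may regard the data as constant between consecutive $k_i$. The first and last observations in the window equal $L$, and all others have modulus at most 2. Hence $c(1,N)\le12L$. For triples within $[1,N]$, the right-hand side of (3) therefore lies in
$$\big[\,2L-1/L,\ 2L-1/(2L)\,\big].$$

*Significant triples within $[1,N]$.* If two points of such a triple come from the same set $\mathcal U_i$, one of its two parts has length at most $8U$. Then $\mathcal X^2\le128U<L$, and the triple is not significant. For one point from each set, (7) and homogeneity give
$$\Big|\mathcal X^2-2L+\frac2L(a_1+a_2+a_3)^2\Big|\le\frac{CU^3}{L^2}\le\frac1{4L},$$
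where $C$ is absolute and $C_0\ge4C$. This triple is significant exactly when $a_1+a_2+a_3=0$.

*The output.* Every triple $(0,1,e)$ has $\mathcal X^2\ge(L-3)^2/2$, while every $\mathcal B$ has
$$\tau\,\mathrm{RSS}(\mathcal B)\le2L+\tau(2L^2+12L)\le2L+1.$$
By (5), adding candidate $1$ to a set that lacks it always lowers SC. The same holds for candidate $N$. Hence every member of $\mathcal F$ contains $1$ and $N$, and a minimiser in (C2) deletes neither. Under both rules, the output belongs to $\mathcal F$.

By Theorem 3.1, $\{1,N\}\in\mathcal F$ if and only if the 3SUM instance has no solution. In that case $\{1,N\}$ minimises SC among its supersets by (C1), and it has the smallest cardinality, so it is the output. ∎

### 6.5 Auxiliary results for Section 4

Throughout this subsection, Assumption 2.1 holds and $n$ is large. Put $\omega=3\sqrt{\log n}$. Let $\Omega_n$ be the event that the partial sum bound of Corollary 3.2 holds with this $\omega$ and that $3n/4\le\sum_t\varepsilon_t^2\le2n$. A union bound and the law of large numbers give $\mathsf P(\Omega_n)\to1$.

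On $\Omega_n$, splitting at all candidates and all change points leaves a residual sum of squares of at least $3n/4-(Q+q+1)\omega^2$. This is at least $n/2$, since $Q=O(n/G_0)$ and $q=O(n/D_n)$. As $\tau\ge2\xi_n/n$, every call of PrunAlg satisfies
$$\tau R\ge\xi_n,\qquad\text{where }\ \xi_n/\omega^2\to\infty.\tag{8}$$

Call a candidate of $\mathbf G$ *spurious* if $f$ is constant on the corresponding detection interval.

**Lemma 6.2.** Uniformly in $\mathbf G$, the expected number of spurious candidates of $\mathbf G$ among $g_{\mathbf G}$ consecutive positions is $O(g_{\mathbf G}/n)$.

*Proof.* We use a bound of Talagrand (1994); see Proposition A.2.7 of van der Vaart and Wellner (1996). Let a centred Gaussian process have unit variances and covering numbers at most $K/r^2$ at all radii $r\le1$ in its canonical metric. Then its maximum exceeds $\lambda\ge3$ with probability at most $C_K\lambda e^{-\lambda^2/2}$.

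The statistic $T_{\mathbf G}$ of the errors has unit variance, and its increments have variance $O(|k-k'|/g_{\mathbf G})$. The bound therefore applies with an absolute $K$. By Assumption 2.1(a), $\lambda_{\mathbf G}e^{-\lambda_{\mathbf G}^2/2}=O(g_{\mathbf G}/n)$. Finally, the positions contain at most $1+1/\eta$ candidates of $\mathbf G$. ∎

**Lemma 6.3.** Let $\theta$ be a change of size $d$, and let $d^2g_{\mathbf G}/\log n\to\infty$. Let $P\ni\theta$ be a set of positions whose MOSUM windows contain no other change. On $\Omega_n$, every maximiser $k$ of $|T_{\mathbf G}|$ over $P$ satisfies $|T_{\mathbf G}(k)|>\lambda_{\mathbf G}$ and $d^2|k-\theta|\le256\,\omega^2$.

*Proof.* Write $g=g_{\mathbf G}$. On $P$, the signal part of $\Delta_{\mathbf G}$ is $d\Lambda$, where $\Lambda(\theta)=1$ and $0\le\Lambda(k)\le(1-|k-\theta|/(4g))_+$. The noise part has modulus at most $2\omega/\sqrt g=o(|d|)$. A maximiser therefore has $\Delta_{\mathbf G}(k)/d=1+o(1)$ and $|k-\theta|=o(g)$, which gives the first claim.

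The noise parts at $k$ and $\theta$ differ by at most $4\omega\sqrt{|k-\theta|}/g$. By maximality, this is at least $|d|\,|k-\theta|/(4g)$, which gives the second claim. ∎

### 6.6 Proof of Theorem 4.1

We work on $\Omega_n$. Since $\mathcal F$ is closed under taking supersets,
$$|\mathcal F|\ge2^{N-m^*}.\tag{9}$$

**(a)** Let $\epsilon=1/200$, and place one change of size $d=n^{-\epsilon}$ at $\theta=\lfloor3n/\log n\rfloor$, with $f=0$ before it. Assumption 2.1 holds, with the largest bandwidth in part (c).

Call a pair *wide* if $g_{\mathbf G}\ge n^{3\epsilon}$. Put $m=\lfloor d^{-2}\rfloor$ and $h=256\,\omega^2/d^2=O(m\log n)$. By Lemma 6.3, every wide pair has a candidate within $h$ of $\theta$.

*These candidates are distinct.* Fix two different wide pairs and a point $k$ with $|k-\theta|\le h$. Both statistics $\Delta$ are positive at $k$ on $\Omega_n$. If $k$ is a candidate of both pairs, it therefore maximises both statistics over $[k-m,k+m]$. Call this last event $A_k$.

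The increments are
$$\Delta_{\mathbf G}(t)-\Delta_{\mathbf G}(t-1)=\frac{X_{t-G_\ell}}{G_\ell}-\Big(\frac1{G_\ell}+\frac1{G_r}\Big)X_t+\frac{X_{t+G_r}}{G_r}.$$
Distinct bandwidths of wide pairs differ by much more than $m$. If $f$ were zero, the $2m$ bivariate increments for the two pairs would thus be i.i.d. centred Gaussian vectors. Some observation occurs in the first increment but not in the second, and it carries at least $1/42$ of the variance of the first. Their correlation therefore lies in $[0,\sqrt{41/42}]$.

After a linear transformation, $A_k$ then requires two independent standard Gaussian planar walks each to stay for $m$ steps in a closed wedge with apex at the origin. The opening of the wedge is at most
$$\beta=\arccos\big(-\sqrt{41/42}\big)<\pi .$$
By Theorem 1 of Denisov and Wachtel (2015), such a walk started at a fixed interior point of a wedge of opening $\beta$ stays inside for $m$ steps with probability $O(m^{-\pi/(2\beta)})$. By convexity of the wedge, the same bound holds for the closed wedge and a start at the apex. So $A_k$ has probability $O(m^{-\pi/\beta})$ when $f=0$.

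The event $A_k$ involves at most $10m$ observations, whose true mean vector has squared norm at most $10md^2\le10$. Each moment of the likelihood ratio is therefore bounded. Hölder's inequality gives $\mathsf P(A_k)=O(m^{-1-\gamma})$ for an absolute $\gamma>0$. Sum over the $O(m\log n)$ positions and the $O(\log^2n)$ choices of two pairs. With probability tending to one, no point within $h$ of $\theta$ is a candidate of two wide pairs.

Let $\mathcal Z$ contain one candidate within $h$ of $\theta$ for each pair with both bandwidths in $[n^{3\epsilon},n^{1-\epsilon}]$. Ratios of consecutive bandwidths converge geometrically to $\varphi=(1+\sqrt5)/2$, and $\varphi^2<4$. Thus all pairs whose indices differ by at most two are included, and
$$|\mathcal Z|\ge5(1-4\epsilon)\log_\varphi n-O(1)\ge7.05\log_2n .$$

*They enter one call together.* Let $J=[\theta-2n^{1-\epsilon},\theta+2n^{1-\epsilon}]$. By Lemma 6.2, the expected number of spurious candidates whose detection interval meets $J$ is of order
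$$\sum_{\mathbf G}\frac{n^{1-\epsilon}+g_{\mathbf G}}n=O\Big(n^{-\epsilon}\log n+\frac1{\log n}\Big).$$
We may therefore assume that every detection interval meeting $J$ contains $\theta$. Members of $\mathcal Z$ have their detection intervals inside $J$, even if they are assigned to a pair that is not wide.

Let $Z$ be the convex hull of $\mathcal Z$. Consider the first iteration in which $\mathcal D$ meets $Z$. It exists because every candidate is eventually deactivated as a member of some $\mathcal D$, and at its start all candidates in $Z$ are still active.

Either $k_\circ\in Z$, or $\mathcal D$ contains an endpoint of $Z$, whose detection interval overlaps $\mathcal I(k_\circ)$ by Step 2. In both cases $\mathcal I(k_\circ)$ meets $J$ and hence contains $\theta$. So does the detection interval of every candidate in $Z$. None of these can be $k_L$ or $k_R$, and consequently $\mathcal Z\subset\mathcal D$.

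Corollary 3.2 and (8) give $m^*\le2$. By (9), $|\mathcal F|\ge n^{7.05}/4\ge n^7$. None of the events used depends on the order.

**(b)** Choose bandwidths $G\asymp\log^3n$ and $G'\in[G/20,G/10]$. Put
$$K=\lfloor n/\log^5n\rfloor,\qquad a=\lfloor n/2\rfloor,\qquad a'=a+10G(K+1),\qquad z_i=a+10Gi\quad(i\in[K]).$$
Let $f=0$ up to $a$ and $f=20$ after $a'$. In between, let $f=10$, except that $f=9$ on $(z_i-G,z_i-G/2]$ and $f=11$ on $(z_i+G/2,z_i+G]$. Then $q=4K+2$ and $D_n=G/2$, and Assumption 2.1 holds with $G'$ in part (c). On $\Omega_n$, the noise part of every $\Delta_{\mathbf G}$ is uniformly $o(1)$.

*Counting candidates.* Apply Lemma 6.3 to $(G',G')$ and the positions within $2G'$ of $\theta_j$. This gives a candidate $k_j^*$ with $d_j^2|k_j^*-\theta_j|\le256\,\omega^2$.

For the pair $(G,G)$, the signal part of $|\Delta|$ equals 1 at $z_i$, and is at most $\max(1-|k-z_i|/G,\,1/2)$ for $|k-z_i|\le2G$. This gives a further candidate within $o(G)$ of each $z_i$. There are thus at least $5K$ distinct candidates in $(a,a')$.

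*The first call.* The largest bandwidth is of order $n/\log n$, while $a'-a\asymp n/\log^2n$. Its symmetric pair therefore has a candidate with $|\Delta|\ge20-o(1)$. A detection interval that does not contain both $a$ and $a'+1$ sees values of $f$ with range at most 11, and gives $|\Delta|<12$. Hence $\mathcal I(k_\circ)\supset[a,a']$ in the first iteration, and $N\ge5K$.

Put $k_0^*=0$ and $k^*_{q+1}=n$. On $(k_j^*,k_{j+1}^*]$, the signal differs from a constant by a vector of squared norm at most $512\,\omega^2$. By the Cauchy–Schwarz inequality and (6), a triple within $[k_j^*,k_{j+1}^*]$ has $\mathcal X^2=O(\omega^2)$. By (8), it is not significant.

Theorem 3.1 now shows that the $k_j^*$ lying in $\mathcal D$ form a member of $\mathcal F$. Thus $m^*\le4K+2$, and (9) gives $|\mathcal F|\ge2^{K-2}$. ∎

### 6.7 Proof of Theorem 4.2

Keep the active and accepted points in a doubly linked list, and update their residual sum of squares by (2) at each deletion. Candidate generation and sorting cost $O(n\log n)$. There are at most $Q=O(n/G_0)$ iterations, and each costs $O(|\mathcal D|)$ apart from Step 3.

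**(a)** Let $k\in\mathcal D$ be assigned to $\mathbf G$. Its detection interval overlaps $\mathcal I(k_\circ)$ and is at least as long, so
$$|k-k_\circ|\le2(G_\ell+G_r)\le10\,g_{\mathbf G}.$$
Each of the $O(\log n)$ pairs therefore contributes $O(1)$ members to $\mathcal D$. By Theorem 3.4, each call costs $O(\log^2n\log\log n)$, which proves the claim.

**(b)** Work on $\mathcal E_n\cap\Omega_n$, with $\widehat\theta_0=0$ and $\widehat\theta_{q+1}=n$. Note that $|\widehat\theta_j-\theta_j|\le\delta_j/20$. Let $v$ be the largest number of candidates in an interval $[\widehat\theta_j,\widehat\theta_{j+1}]$.

A candidate of $\mathbf G$ in this interval is either spurious or within $4g_{\mathbf G}$ of one of $\theta_{j-1},\dots,\theta_{j+2}$. Each pair has $O(1)$ candidates of the second kind. By Lemma 6.2, the expected total number of spurious candidates is $O(\log n)$. Hence $v=O_P(\log n)$.

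*Consecutive estimators form significant triples.* At every iteration, each $\widehat\theta_j$ is active or accepted, so those in $(k_L,k_R)$ belong to $\mathcal D$. Suppose that $\widehat\theta_{j-1},\widehat\theta_j,\widehat\theta_{j+1}\in\mathcal D$, and let $l=\theta_j-\theta_{j-1}$. Since $D_n\le|d_id_j|\,l$ for $i\in\{j-1,j\}$, we have
$$|d_i|\,|\widehat\theta_i-\theta_i|\le|d_j|\,l/20,\qquad i\in\{j-1,j\}.$$
The interval $(\widehat\theta_{j-1},\widehat\theta_j]$ has length at least $0.9\,l$, so the mean of $f$ over it is within $|d_j|/9$ of $f_{\theta_j}$. The same argument applies on the right. The squared CUSUM of $f$ is thus at least $0.45\,\delta_j(7d_j/9)^2\ge D_n/4$. By (6), that of the data is at least $D_n/5$.

The expression in braces in (3) is the residual sum of squares of a fit whose breaks include all the $\widehat\theta_i$. It is therefore at most
$$2\sum_t\varepsilon_t^2+2\sum_id_i^2|\widehat\theta_i-\theta_i|=O(n).$$
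Since $\tau=O(\xi_n/n)$ and $\xi_n=o(D_n)$, the triple is significant.

*Total cost.* It follows that every call has width $w=O(v)$. By Theorem 3.1, consecutive elements of $\mathcal A'\cup\{0,N+1\}$ differ by at most $w$ for every $\mathcal A'\in\mathcal F$. The output lacks at most the first and last elements of such a set. Step 4 therefore deactivates all but at most $4w$ members of $\mathcal D$; this includes the case of empty output, where $N<3w$.

The sizes $|\mathcal D|$ consequently sum to $O(Qv)$ over all iterations. By Theorem 3.4, the calls cost $O(Qv^2\log(2v))=O_P(B_n)$ in total. ∎
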